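\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Reg}{\mathfrak{R}_{K}}
\DeclareMathOperator{\Var}{Var}

\title{The Minimax Cost of Delays in Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
In episodic reinforcement learning with delayed feedback, the trajectory of an episode reaches the learner only after further episodes have been played. Existing regret bounds with an additive delay penalty either multiply the delay by the number of state-action pairs, or contain polynomial terms that dominate until the number of episodes is enormous. We remove both defects. For $S$ states, $A$ actions, horizon $H$, $K$ episodes and expected delay $\E[\tau]$, we give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\sqrt{H^3SAK}+H^2\E[\tau])$. The bound has no lower order terms, and the algorithm knows nothing about the delays. A lower bound shows that the smaller of this quantity and $HK$ is the minimax regret, up to logarithmic factors, for every number of episodes and every length of delay. Once the delay exceeds a fixed polynomial in the size of the problem, we determine the worst-case penalty up to a universal constant: it is $H\E[\tau]+H^2\E[\tau]/\log_A\E[\tau]$.
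\end{abstract}

\section{Introduction}
In episodic Reinforcement Learning (RL), an agent repeatedly acts for $H$ steps in an unknown environment with $S$ states and $A$ actions. When each trajectory is available as soon as its episode ends, the difficulty of this problem is known at every sample size. Up to logarithmic factors, the best possible regret over $K$ episodes is $\min\{HK,\sqrt{H^3SAK}\}$ \citep{Azar,Domingues,Settling}.

Trajectories often arrive late. A trial enrols new patients while earlier ones are still being treated, and a fleet of devices keeps working while its logs wait to be uploaded. A learner in this position has two problems. It has less data than it would otherwise have, and it does not know which parts of the environment its outstanding episodes have already explored. The second problem does not arise with bandits, where the learner knows which arms it pulled.

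This paper determines what the two problems cost, for every number of episodes.

\subsection{Related Work}
In multi-armed bandits, stochastic delays increase the regret by an additive term. \citet{Joulani} and \citet{Mandel15} show this by feeding a base algorithm from queues of stored rewards. \citet{Lancewicki21} use elimination to obtain a penalty that depends on a quantile of the delay and has no factor linear in the number of arms.

Our starting point is the work of \citet{Howson} on episodic RL. Their stronger result, for lazy updating, adds $\widetilde{\mathcal O}(H^2SA\,\E[\tau])$ to the regret bound of an optimistic base algorithm. The factor $SA$ appears because the learner waits separately for each state-action-step triple whose count doubles.

The best delay dependence we know of is due to \citet{Yang}. They reduce delayed learning to batched learning, and use the algorithm of \citet{Batch} to obtain the penalty $H(H+\log\log K)\E[\tau]$ for sub-exponential delays, together with a version involving quantiles. Their reduction inherits the whole regret bound of the batched algorithm. Besides $\sqrt{H^3SAK}$, and ignoring logarithms, this contains
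\begin{equation}\label{eq:burn}
\mathfrak B=S^{15/4}A^{9/8}H^{17/8}K^{3/8}+S^{19/4}A^{13/4}H^{33/4}K^{1/4}+S^{11/2}A^{9/2}H^{17/2},
\end{equation}
which is of lower order only when $K\ge\max\{S^{26}A^5H^5,\,S^{17}A^{11}H^{27}\}$. Algorithms for adversarial rewards also apply to our setting \citep{Lancewicki22,Jin22,Kulkarni}. Their bounds grow with the square root of the total delay, so the penalty is of order at least $\sqrt{K\E[\tau]}$.

Our methods borrow from several places. \citet{Mandel16} simulate an RL environment from queues of stored transitions, and \citet{ChenZhang} repeat policies a constant number of times to obtain fresh samples that match given counts. Steering away from pending work is the idea behind virtual loss in parallel tree search \citep{Chaslot} and hallucinated observations in parallel bandits \citep{Desautels}. Exploration bonuses proportional to the inverse count come from \citet{LeeOh}, and the union bound over profiles comes from \citet{Settling}. That a holdout set remains valid if it rarely intervenes is a principle of adaptive data analysis \citep{BlumHardt,Dwork,Rogers}. Finally, our warm start and our lower bound refine the layer-by-layer exploration and the $\Omega(H/\log_AK)$ lower bound on the number of batches in \citet{Batch}; see also \citet{Qiao}.

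\subsection{Contributions}
Our first algorithm, \emph{paused updating}, has regret
\[
\widetilde{\mathcal O}\big(\sqrt{H^3SAK}\big)+\mathcal O\big(H^2\E[\tau]\log(2+\E[\tau])\big)
\]
for every $K$ (Theorem \ref{thm:paused}). This removes the factor $SA$ from the bound of \citet{Howson} and all of $\mathfrak B$ from that of \citet{Yang}. The mean can be replaced by the median, and there is a version for arbitrary delay sequences.

The algorithm predicts where its outstanding episodes have gone by simulating them from stored transitions. When the simulated count of a triple doubles, the triple is paused until real data catch up. We charge pauses to the optimal policy, whose trajectory contains only $H$ triples, and this is why $S$ and $A$ disappear from the penalty. Pauses depend on the data, so the usual proof of optimism fails. We restore it, without lower order terms, by checking each bonus against a holdout sample.

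Our second algorithm adds a \emph{warm start} that explores several steps of the horizon at once. For long delays, it lowers the penalty to $\mathcal O(H\E[\tau]+H^2\E[\tau]/\log_A\E[\tau])$, with no hidden logarithms (Theorem \ref{thm:warm}). Thus even $H^2\E[\tau]$ overstates the cost of long delays.

Lastly, we prove a lower bound (Theorem \ref{thm:lower}). It matches the first result up to logarithmic factors, and the penalty in the second up to a constant.

\section{Preliminaries}
The environment is a finite-horizon Markov Decision Process (MDP) $M=(\mathcal S,\mathcal A,H,P,R)$ with $A\ge2$ and unknown step-dependent transitions. As in \citet{Howson}, the rewards $R_h(s,a)\in[0,1]$ are known and deterministic. As in \citet{Yang} and \citet{Batch}, every episode starts in the same state $s_1$. A policy may randomise and may use the past of the current episode. The learner knows $K\ge2$, plays $\pi_k$ in episode $k$, and has regret
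\[
\Reg=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big),
\]
where $V_h^\pi$ and $Q_h^\pi$ are the usual value and action-value functions. We fix a deterministic Markov policy $\pi^*$ that is optimal from every state and step.

We write $x=(s,a,h)$ for a triple and $X=SAH$ for the number of triples. The law of the next state is $P_x$, and $P_xf$ and $\V_x(f)$ are the mean and variance of $f$ under it. The probability that $\pi$ visits $x$ is $p^\pi(x)$. Lower-case letters denote quantities divided by $H$:
\[
r(x)=R_h(s,a)/H,\qquad v_h^\pi=V_h^\pi/H,\qquad q^\pi(x)=Q_h^\pi(s,a)/H.
\]
Values at step $h$ then lie in $[0,c_h]$, where $c_h=(H-h+1)/H$. For a confidence level $\delta\in(0,1)$, let
\[
\iota=\lceil\log_2(16XK/\delta)\rceil,\qquad\text{so that}\qquad e^{-\iota}\le\frac{\delta}{16XK}\quad\text{and}\quad 2K+1\le2^\iota.
\]
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

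\subsection{Concentration and Variance}
We use two standard inequalities. First, let $\xi_1,\xi_2,\dots\in[0,1]$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. Each of
\begin{equation}\label{eq:mult}
\sum_{i\le n}\xi_i\le2\sum_{i\le n}\mu_i+\iota,\qquad\qquad\sum_{i\le n}\xi_i\ge\frac12\sum_{i\le n}\mu_i-\iota
\end{equation}
holds for all $n$ simultaneously with probability at least $1-e^{-\iota}$. This is Ville's inequality for the supermartingales $\exp\sum(\xi_i-2\mu_i)$ and $\exp\sum(\mu_i/2-\xi_i)$. Second, let $\bar U$ be the average of $m$ independent copies of a variable $U$ with $|U-\E U|\le2$. Since $e^u\le1+u+u^2$ for $u\le1$, every $\eta\in(0,1/2]$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\big(\eta m|\bar U-\E U|-\eta^2m\Var(U)\big)\le2.
\end{equation}

The next lemma plays the role of the law of total variance. It says that errors proportional to the variance do not accumulate over the horizon.

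\begin{lemma}\label{lem:variance}
Let $Z_1,\dots,Z_{H+1}\in[0,1]$ and $\gamma_1,\dots,\gamma_H\ge0$ be adapted to $(\mathcal F_h)$, and let $\kappa\in[0,1/2]$. If
\[
\E[Z_{h+1}\mid\mathcal F_h]\le Z_h+\kappa\Var(Z_{h+1}\mid\mathcal F_h)+\gamma_h\qquad\text{for all }h\le H,
\]
then $\E Z_{H+1}\le\E Z_1+\kappa+\E\sum_h\gamma_h$.
\end{lemma}
\begin{proof}
The function $\phi(z)=z-\kappa z^2$ is non-decreasing and $1$-Lipschitz on $[0,1]$. Hence
\[
\E[\phi(Z_{h+1})\mid\mathcal F_h]=\phi\big(\E[Z_{h+1}\mid\mathcal F_h]\big)-\kappa\Var(Z_{h+1}\mid\mathcal F_h)\le\phi(Z_h)+\gamma_h.
\]
Take expectations, sum over $h$ and use $z-\kappa\le\phi(z)\le z$.
\end{proof}

\section{Delayed Feedback}
The trajectory of episode $k$ returns at the end of episode $k+\tau_k$, where $\tau_k\in\{0,1,\dots\}\cup\{\infty\}$. The learner must choose each policy using only the trajectories that have returned.

\begin{assumption}\label{ass:delays}
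The sequence $\tau_1,\dots,\tau_K$ is chosen before the interaction, possibly at random, and independently of the randomness of the environment and the learner.
\end{assumption}

This includes independent and identically distributed (i.i.d.) delays, with no moment condition.

\subsection{Bounding the Delay Scale}
Call a window of $n$ consecutive episodes in $\{1,\dots,K\}$ \emph{responsive} if at least $n/8$ of its episodes return by the end of the window. The \emph{delay scale} $d$ is the smallest positive integer such that every window of length at least $d$ is responsive. Our upper bounds depend on the delays only through $d$.

\begin{lemma}\label{lem:scale}
If at most $\psi$ trajectories are outstanding at the end of any episode, then $d\le2\psi+1$. If the delays are i.i.d.\ with median $\bar\tau=\min\{u:\Prob(\tau\le u)\ge1/2\}$, then $\bar\tau\le2\E[\tau]$, and $d\le\max\{4\bar\tau,16\iota\}$ with probability at least $1-\delta/2$.
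\end{lemma}
\begin{proof}
In the first case, at least $n-\psi$ episodes of a window of length $n$ return in time. In the second, the bound on $\bar\tau$ is Markov's inequality. Consider a window of length $n\ge\max\{4\bar\tau,16\iota\}$. Each of its first $n-\bar\tau$ episodes returns in time with probability at least $1/2$, so the expected number that do is at least $3n/8$. By Hoeffding's inequality, the window is unresponsive with probability at most $e^{-n/8}\le e^{-2\iota}$. There are at most $K^2$ windows.
\end{proof}

\section{Algorithms For Delayed Feedback}\label{sec:algorithms}
Both algorithms adapt to $d$ in the same way. They work in \emph{runs}, and a run consists of \emph{epochs} of $D$ episodes. The first run has $D=2^{11}$. At the start of an epoch, the learner fixes a distribution over policies, from which it draws the policy of each episode independently. If the epoch turns out to be responsive, the learner \emph{keeps} the $D/8$ earliest episodes among those that returned in time, and ignores the rest for good. Otherwise, it discards all its data and starts a new run with $D$ doubled.

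We condition on the delays throughout the analysis. The runs, the epochs and the indices of the kept episodes are then deterministic. A run is abandoned only if $D<d$ and $D\le K$. Therefore
\begin{equation}\label{eq:runs}
D\le\max\{2^{11},\,2\min\{d,K\}\}\quad\text{in every run, and there are at most }\min\{\iota,K\}\text{ runs}.
\end{equation}
Let $\bar\Delta_k$ be the regret of episode $k$ averaged over the draw of its policy. By \eqref{eq:mult}, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:draw}
\Reg\le2\sum_{k=1}^K\bar\Delta_k+H\iota.
\end{equation}
It remains to describe and analyse a single run.

\subsection{Paused Updating}
Paused updating takes as input a \emph{fallback}. This is a Markov policy $\pi^F$ and a function $F$ with $0\le F(x)\le q^{\pi^F}(x)$ for all $x$. We measure its quality by
\[
\Gamma_F=\sum_xp^{\pi^*}(x)\big(q^*(x)-F(x)\big)\le H.
\]
Theorem \ref{thm:paused} uses the trivial fallback, in which $F=0$ and $\pi^F$ is arbitrary. The other parameters are
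\[
w=D/2^{11},\qquad\lambda=4\iota,\qquad L=4\iota^2,\qquad\eta=\min\big\{1/12,\ \iota^2\sqrt{X/K}\big\}.
\]

Before each epoch, the learner carries out $w$ planning \emph{rounds}. A round uses no real episodes. It computes one policy and simulates one trajectory. The counter $n(x)$ records the simulated visits to $x$. When $n(x)\ge\lambda$, the \emph{size} $m(x)$ is the largest number in $\{\lambda,2\lambda,4\lambda,\dots\}$ that does not exceed $n(x)$. At the start of a round, each triple receives one of three statuses:
\begin{itemize}
\item \emph{new}, if $n(x)<\lambda$;
\item \emph{paused}, if it is not new, $m(x)\le2w$, and $n(x)$ reached $m(x)$ in a round of the current epoch;
\item \emph{open}, otherwise.
\end{itemize}

The next states observed at $x$ in kept episodes are dealt in rotation into four piles, $(z^1_{x,i})_i,\dots,(z^4_{x,i})_i$. Pile 1 is for estimation, piles 2 and 3 form the holdout sample, and pile 4 drives the simulation. For an open triple of size $m$ and $f:\mathcal S\to[0,1]$, define
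\[
\hat P_xf=\frac1m\sum_{i=1}^mf(z^1_{x,i}),\qquad
Y_x(f)=\frac1m\sum_{i=1}^m\Big(f(z^2_{x,i})-2\eta\big(f(z^2_{x,i})-f(z^3_{x,i})\big)^2\Big).
\]
The exploration bonus is $\beta(x)/(\eta m)$. The coefficient $\beta(x)$ never decreases, and is doubled as often as needed to pass the test
\begin{equation}\label{eq:test}
\hat P_xf+\frac{\beta(x)}{\eta m}\ \ge\ Y_x(f)+\frac{L}{\eta m}.
\end{equation}
Round $t$ starts from $v_{t,H+1}=0$ and computes $v_{t,h}(s)=\max_aq_t(s,a,h)$, where
\begin{equation}\label{eq:q}
q_t(x)=\begin{cases}
c_h&\text{if $x$ is new},\\
F(x)&\text{if $x$ is paused},\\
\min\big\{c_h,\ r(x)+\hat P_xv_{t,h+1}+\frac{\beta(x)}{\eta m(x)}\big\}&\text{if $x$ is open}.
\end{cases}
\end{equation}
Ties are broken by a fixed rule. Algorithm \ref{alg:paused} gives the whole procedure, which runs in polynomial time. From here on, $\pi^t$ denotes the policy computed in round $t$.

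\begin{algorithm}[h]\caption{Paused Updating}\label{alg:paused}
\begin{algorithmic}
\STATE \textbf{Input.} Epoch length $D$ and fallback $(F,\pi^F)$.
\STATE \textbf{Initialise.} Empty piles, $n(x)=0$ and $\beta(x)=L$ for all $x$.
\FOR{epoch $j=1,2,\dots$}
\FOR{round $t=(j-1)w+1$ \textbf{to} $jw$}
\STATE Fix the status and size of every triple for this round.
\FOR{$h=H$ \textbf{down to} $1$}
\STATE For each open $x$ at step $h$, double $\beta(x)$ while \eqref{eq:test} fails for $f=v_{t,h+1}$.
\STATE Compute $q_t$ at step $h$ and $v_{t,h}$ from \eqref{eq:q}.
\ENDFOR
\STATE Let $\pi^t$ be greedy for $q_t$ up to and including its first paused triple, and follow $\pi^F$ afterwards.
\STATE Simulate the greedy actions from $s_1$. At a paused $x$, stop. At a new $x$, add one to $n(x)$ and stop. At an open $x$, add one to $n(x)$ and move to $z^4_{x,n(x)}$.
\ENDFOR
\STATE Play $D$ episodes with policies drawn uniformly from $\pi^{(j-1)w+1},\dots,\pi^{jw}$.
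\STATE Deal the transitions of the kept episodes into the piles.
\ENDFOR
\STATE If a required pile entry is ever missing, play $\pi^F$ for the rest of the run.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Paused Updating]\label{thm:paused}
Under Assumption \ref{ass:delays}, with probability at least $1-\delta$, paused updating with the trivial fallback has regret
\[
\Reg\lesssim\iota^2\sqrt{H^3SAK}+H^2d\log(2d).
\]
For i.i.d.\ delays, the last term can be replaced by $H^2\bar\tau\log(2+\bar\tau)$, and hence by $H^2\E[\tau]\log(2+\E[\tau])$.
\end{theorem}
\begin{proof}
Consider one execution of Algorithm \ref{alg:paused}, with any fallback, and condition on everything before it. Suppose it lasts $K'$ episodes. It then has $N\le(K'+D)/2^{11}$ rounds, and $N\le K$ by \eqref{eq:runs}.

We may draw all the piles in advance, as independent infinite i.i.d.\ sequences with laws $P_x$, and let each visit to $x$ in a kept episode take the next undealt entry as its next state. This does not change the law of the kept episodes, since the algorithm reads only entries that have been dealt. The \emph{ideal planner} carries out the same $N$ rounds with access to the infinite piles. Its behaviour is a function of the piles alone, and does not involve the real episodes. Our first lemma shows that it suffices to study this planner.

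\begin{lemma}\label{lem:stock}
With probability at least $1-2Xe^{-\iota}$, no required entry is ever missing, and Algorithm \ref{alg:paused} computes the same policies as the ideal planner.
\end{lemma}
\begin{proof}
There are $256$ kept episodes for each simulated one, so the piles fill faster than they are used. See Appendix \ref{app:stock}.
\end{proof}

All planning quantities now refer to the ideal planner. Let $\mathcal G_t$ be generated by the whole of piles 1--3 and by the entries of pile 4 read in the first $t$ rounds. The statuses, values and policy of round $t$ are $\mathcal G_{t-1}$-measurable. No entry of pile 4 is read twice. So, given $\mathcal G_{t-1}$, the simulated trajectory has the law of a greedy trajectory \emph{in the true MDP}, stopped at its first triple that is not open.

Say that round $t$ is \emph{optimistic} if every open triple satisfies
\begin{equation}\label{eq:opt}
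q_t(x)\ge r(x)+P_xv_{t,h+1}-6\eta\V_x(v_{t,h+1}).
\end{equation}
Define the \emph{surplus} $\gamma_t(x)\in[0,1]$ to be $1$ if $x$ is new, and
\[
\gamma_t(x)=\max\big\{0,\ q_t(x)-r(x)-P_xv_{t,h+1}-\eta\V_x(v_{t,h+1})\big\}
\]
if $x$ is open. Let $B_t\in[0,H]$ be the total surplus of the triples whose counters increase in round $t$.

\begin{lemma}\label{lem:decomposition}
If round $t$ is optimistic, then
\[
v_1^*(s_1)-v_1^{\pi^t}(s_1)\le7\eta+\E[B_t\mid\mathcal G_{t-1}]+\sum_{x\text{ paused in round }t}p^{\pi^*}(x)\big(q^*(x)-F(x)\big).
\]
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:variance} once along $\pi^*$ and once along the greedy policy. See Appendix \ref{app:decomposition}.
\end{proof}

\begin{lemma}\label{lem:bonus}
With probability at least $1-2Xe^{-\iota}$, every round is optimistic and
\[
\sum_{t=1}^NB_t\le4X\iota+28X\iota^3/\eta.
\]
\end{lemma}
\begin{proof}
The holdout sample at $x$ affects the planner only through a few doubling times, so it stays accurate at every triple. Pile 1 may be overfitted at some triples, where the test raises the bonus. However, the total overfitting across all triples is small. See Appendix \ref{app:bonus}.
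\end{proof}

A triple is paused once for each size $2^i\lambda\le2w$ that it reaches. There are at most $\log_2w$ such sizes, and a pause lasts at most $w$ rounds. The last term of Lemma \ref{lem:decomposition} therefore sums over $t$ to at most $\Gamma_Fw\log_2w$. By \eqref{eq:mult}, with probability at least $1-e^{-\iota}$, we also have $\sum_t\E[B_t\mid\mathcal G_{t-1}]\le2\sum_tB_t+2H\iota$. Each epoch has at most $2^{11}w$ episodes, and their $\bar\Delta_k$ is the average regret of its $w$ policies. Thus, with probability at least $1-5Xe^{-\iota}$, the episodes of this execution satisfy
\begin{equation}\label{eq:onerun}
\sum_k\bar\Delta_k\le2^{11}H\sum_{t=1}^N\big(v_1^*(s_1)-v_1^{\pi^t}(s_1)\big)\lesssim H\eta(K'+D)+\frac{HX\iota^3}{\eta}+H\Gamma_FD\log D.
\end{equation}

Now sum over the runs. The values of $D$ form a geometric sequence, so \eqref{eq:runs} and \eqref{eq:draw} give
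\[
\Reg\lesssim H\eta K+\frac{HX\iota^4}{\eta}+H^2d\log(2d),
\]
except with probability $(5XK+1)e^{-\iota}\le\delta/2$. If $\eta<1/12$, the first two terms both equal $\iota^2\sqrt{H^3SAK}$. If $\eta=1/12$, then $K\le144X\iota^4$, and both claims follow from $\Reg\le HK\le12\iota^2\sqrt{H^3SAK}$.

For i.i.d.\ delays, Lemma \ref{lem:scale} gives $d\log(2d)\lesssim\bar\tau\log(2+\bar\tau)+\iota^2$, except with probability $\delta/2$. When $\eta<1/12$ we have $K\ge H$, so the leading term absorbs $H^2\iota^2$.
\end{proof}

\subsection{Warm Starting}
When $D$ is large, a single epoch can afford to try every sequence of $\ell\approx\log_AD$ actions. The learner can then explore the whole horizon in $\lceil H/\ell\rceil$ epochs, and build a fallback that makes later pauses cheap. Set
\[
\varepsilon=\frac1{SH^2\iota^2},\qquad m_0=\frac{4S\iota}{\varepsilon^2},\qquad W=32S^2AHm_0\iota^2=128S^5AH^5\iota^7.
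\]
In \emph{warm-started paused updating}, a run with $D\ge AW$ first executes Algorithm \ref{alg:warm}, and passes the resulting fallback to Algorithm \ref{alg:paused}. All other runs use the trivial fallback.

\begin{algorithm}[h]\caption{Warm Start}\label{alg:warm}
\begin{algorithmic}
\STATE \textbf{Input.} Epoch length $D\ge AW$.
\STATE \textbf{Initialise.} $\ell=\lfloor\log_A(D/W)\rfloor$. Every triple is \emph{unknown} and has $\bar P_x=0$.
\STATE Split the steps into $\lceil H/\ell\rceil$ consecutive blocks $I_1,I_2,\dots$ of length at most $\ell$.
\FOR{$b=1$ \textbf{to} $\lceil H/\ell\rceil$}
\STATE For each $s$, find a Markov policy $\pi_{b,s}$ that maximises the probability, under the sub-stochastic kernel $\bar P$, of being in $s$ at the first step of $I_b$.
\STATE Play one epoch. In each episode, draw $s$ uniformly, follow $\pi_{b,s}$ before $I_b$, and take uniformly random actions from then on.
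\STATE Declare a triple in $I_b$ \emph{known} if the kept episodes of this epoch visit it at least $m_0$ times, and let $\bar P_x$ be the empirical law of the first $m_0$ of these transitions.
\ENDFOR
\STATE Working backwards from $F_{H+1}=0$, set $F(x)=\max\{0,r(x)+\bar P_xF_{h+1}-\varepsilon\}$ for known $x$, $F(x)=0$ for unknown $x$, and $F_h(s)=\max_aF(s,a,h)$.
\STATE \textbf{Output.} $F$ and its greedy policy $\pi^F$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:warm}
Suppose the run lasts long enough for Algorithm \ref{alg:warm} to finish. With probability at least $1-2Xe^{-\iota}$, its output is a fallback with $\Gamma_F\le5H/\iota^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:warm}.
\end{proof}

\begin{theorem}[Warm Starting]\label{thm:warm}
Under Assumption \ref{ass:delays}, with probability at least $1-\delta$, warm-started paused updating satisfies the bounds of Theorem \ref{thm:paused}, as well as
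\begin{align}
\Reg&\lesssim\iota^2\sqrt{H^3SAK}+H^2d+H^2AW\iota,\label{eq:warm1}\\
\Reg&\lesssim\iota^2\sqrt{H^3SAK}+H\bar d+\frac{H^2\bar d}{\log_A\bar d}\qquad\text{for every }\bar d\ge\max\{d,(AW)^2\}.\label{eq:warm2}
\end{align}
For i.i.d.\ delays with $(AW)^2\le\E[\tau]<\infty$, one can take $\bar d=8\E[\tau]$.
\end{theorem}
\begin{proof}
We repeat the proof of Theorem \ref{thm:paused} and add the event of Lemma \ref{lem:warm} for each run. The failure probability becomes $(7XK+1)e^{-\iota}\le\delta/2$. Let $\Psi(D)$ be the regret of the warm start, if there is one, plus the last term of \eqref{eq:onerun}. As before,
\[
\Reg\lesssim\iota^2\sqrt{H^3SAK}+\sum_{\text{runs}}\Psi(D).
\]
The warm start costs at most $HD\lceil H/\ell\rceil$. So $\Psi(D)\lesssim H^2D\log D$ in every run, which recovers Theorem \ref{thm:paused}. When $D\ge AW$, Lemma \ref{lem:warm} and $1\le\ell\le\log_2D\lesssim\iota$ give
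\begin{equation}\label{eq:psi}
\Psi(D)\le HD\lceil H/\ell\rceil+\frac{5H^2D\log D}{\iota^2}\lesssim HD+\frac{H^2D}{\ell}.
\end{equation}
These runs contribute $\mathcal O(H^2d)$ in total, and the runs with $D<AW$ contribute $\mathcal O(H^2AW\iota)$. This proves \eqref{eq:warm1}.

For \eqref{eq:warm2}, the runs with $D\le\bar d^{3/4}$ contribute at most a constant times $H^2\bar d^{3/4}\log\bar d\lesssim H^2\bar d/\log_A\bar d$. Every other run has $D/W>A\bar d^{1/4}$, so it uses the warm start with $\ell\ge\frac14\log_A\bar d$. Summing \eqref{eq:psi} over these runs gives \eqref{eq:warm2}. The final claim follows from Lemma \ref{lem:scale}.
\end{proof}

\subsection{Lower Bound}
For immediate feedback, we rely on the following result of \citet{Domingues}. Suppose that
\begin{equation}\label{eq:shape}
S\ge6,\qquad A\ge2,\qquad S=3+\frac{A^g-1}{A-1}\quad\text{for some integer }g\le H/3.
\end{equation}
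Then, for $K\ge SAH$, there is a family of MDPs with a common initial state and reward function on which every algorithm has worst-case expected regret at least $\sqrt{H^3SAK}/(48\sqrt6)$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $S,A,H\ge2$, and let every delay equal the integer $\tau\ge1$. For every $K$ and every algorithm, even one that knows $\tau$, there is an MDP with
\[
\E[\Reg]\gtrsim\min\Big\{HK,\ H\tau+\frac{H^2\tau}{1+\log_A\tau}\Big\}.
\]
Under \eqref{eq:shape}, one can add $\sqrt{H^3SAK}$ to the second entry of the minimum.
\end{theorem}
\begin{proof}
The MDP is a combination lock, in which $\tau$ episodes played without feedback uncover about $\log_A\tau$ further letters of the combination. See Appendix \ref{app:lower}.
\end{proof}

\subsection{Discussion}
Table \ref{tab:bounds} compares the bounds. Take $\delta=1/K$, assume \eqref{eq:shape}, and consider the worst case over MDPs and over i.i.d.\ delays with mean at most $\tau$. Theorems \ref{thm:paused} and \ref{thm:lower} show that the minimax expected regret is
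\[
\widetilde\Theta\Big(\min\big\{HK,\ \sqrt{H^3SAK}+H^2\tau\big\}\Big)\qquad\text{for all }K\ge2\text{ and }\tau\ge1.
\]
In particular, up to logarithmic factors, delays as long as $\max\{SA,\sqrt{SAK/H}\}$ cost nothing. For example, with $\tau=SA$, our bound improves on $HK$ after about $SAH$ episodes, as it would under immediate feedback. The bound for lazy updating needs about $S^2A^2H$ episodes, and \eqref{eq:burn} needs more still.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Delay Penalty}&\textbf{Further Terms}\\
\midrule
Lazy updating of UCBVI-BF \citep{Howson}&$\widetilde{\mathcal O}(H^2SA\tau)$&$\widetilde{\mathcal O}(H^3S^2A)$\\
Batched reduction \citep{Yang}&$\widetilde{\mathcal O}(H(H+\log\log K)\tau)$&$\widetilde{\mathcal O}(\mathfrak B)$\\
Theorem \ref{thm:paused}&$\mathcal O(H^2\tau\log(2+\tau))$&none\\
Theorem \ref{thm:warm}&$\mathcal O(H^2\tau)$&$\widetilde{\mathcal O}(S^5A^2H^7)$\\
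Theorem \ref{thm:warm}, $\tau\ge(AW)^2$&$\mathcal O(H\tau+H^2\tau/\log_A\tau)$&none\\
\midrule
Theorem \ref{thm:lower}, $\tau\ge A$&$\Omega(H\tau+H^2\tau/\log_A\tau)$&\\
\bottomrule
\end{tabular}
\caption{Regret bounds for expected delay $\tau$. Each also contains the term $\sqrt{H^3SAK}$, up to logarithmic factors, and is capped at $HK$.}
\label{tab:bounds}
\end{table}

Our results are narrower than those of \citet{Howson} in two respects. They concern specific algorithms, whereas lazy updating applies to a class of base algorithms. They also need a fixed initial state, although a fixed initial distribution reduces to this case by adding one step. Some such condition is necessary for a penalty free of $S$. An adversary who chooses the initial states can present $S-1$ independent copies of the lock in Appendix \ref{app:lower} one after another. For large $K$, this multiplies the delay term of Theorem \ref{thm:lower} by $S-1$.

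\section{Conclusion}
We have determined the minimax regret of episodic RL with delayed feedback, up to logarithmic factors, for every number of episodes. At that level of precision, the price of delay is $H^2\E[\tau]$ regardless of the numbers of states and actions. For long delays, we have found its exact order.

Two logarithmic gaps remain. For delays shorter than $(AW)^2$, the penalties in Theorems \ref{thm:paused} and \ref{thm:lower} differ by a factor of order at most $\log^2(2+\tau)$. We have also not optimised the factor $\iota^2$ in the leading term; \citet{Zamir} study such factors under immediate feedback. Our constants are large, and we have not evaluated the algorithms empirically.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma \ref{lem:stock}: The Piles Never Run Out}\label{app:stock}
Let $\pi^t$ be the policies of the ideal planner, let $n_t(x)$ be its counter after round $t$, and put $\mu_t(x)=\sum_{u\le t}p^{\pi^u}(x)$. The simulation agrees with $\pi^t$ for as long as it continues. So, given $\mathcal G_{t-1}$, round $t$ increases $n(x)$ with probability at most $p^{\pi^t}(x)$. By \eqref{eq:mult}, with probability at least $1-Xe^{-\iota}$,
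\begin{equation}\label{eq:virtual}
n_t(x)\le2\mu_t(x)+\iota\qquad\text{for all }t\text{ and }x.
\end{equation}
Separately, apply \eqref{eq:mult} to the kept episodes of the actual algorithm, in their own natural filtration. With probability at least $1-Xe^{-\iota}$, for every $x$ and at all times, the number of kept visits to $x$ is at least half the sum of the conditional visit probabilities, minus $\iota$.

On the intersection of these events, we argue by induction over epochs. Suppose that the algorithm and the ideal planner agree in the first $j\ge0$ epochs, and that the run has an epoch $j+1$. Each of the first $j$ epochs kept $D/8=256w$ episodes, whose policies were uniform over its $w$ rounds. Their conditional probabilities of visiting $x$ therefore sum to $256\mu_{jw}(x)$, and at least $128\mu_{jw}(x)-\iota$ entries have been dealt at $x$.

Let $x$ be open with size $m$ in some round of epoch $j+1$ of the ideal planner. We claim that $n_{jw}(x)\ge m/2$. If $m\le2w$, the counter reached $m$ in an earlier epoch, since otherwise $x$ would be paused. If $m>2w$, the counter has grown by at most $w<m/2$ in the current epoch. This proves the claim.

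Since $m\ge\lambda=4\iota$, inequality \eqref{eq:virtual} now gives $\mu_{jw}(x)\ge m/8$. At least $16m-\iota\ge8m$ entries have thus been dealt at $x$, which is at least $2m$ in each pile. The planner reads entries only at open triples, and at size $m$ it reads no index above $2m$. Every entry it reads in epoch $j+1$ is therefore available to the algorithm, and the two agree in this epoch too.\qed

\subsection{Proof of Lemma \ref{lem:decomposition}: The Regret Decomposition}\label{app:decomposition}
Condition on $\mathcal G_{t-1}$, which fixes the statuses and $q_t$. Consider a trajectory of a deterministic Markov policy in the true MDP, with states $s_h$, triples $x_h$ and natural filtration $(\mathcal F_h)$. For a stopping step $\theta\le H+1$, put
\[
Z_h=\sum_{i<h\wedge\theta}r(x_i)+v_{t,h\wedge\theta}(s_{h\wedge\theta}).
\]
Since $0\le v_{t,h}\le c_h$, we have $Z_h\in[0,1]$. Also $Z_1=v_{t,1}(s_1)$. On $\{h\ge\theta\}$ we have $Z_{h+1}=Z_h$, and on $\{h<\theta\}$,
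\begin{equation}\label{eq:drift}
\E[Z_{h+1}\mid\mathcal F_h]-Z_h=r(x_h)+P_{x_h}v_{t,h+1}-v_{t,h}(s_h),\qquad\Var(Z_{h+1}\mid\mathcal F_h)=\V_{x_h}(v_{t,h+1}).
\end{equation}
Below, any term involving $x_\theta$ is zero when $\theta=H+1$.

First, follow $\pi^*$ and let $\theta$ be the first step with a paused triple, or $H+1$ if there is none. Inequality \eqref{eq:opt} holds at open triples by assumption, and at new triples because $c_h\ge r(x)+P_xv_{t,h+1}$. As $v_{t,h}(s_h)\ge q_t(x_h)$, Lemma \ref{lem:variance} applies with $\kappa=6\eta\le1/2$ and $\gamma_h=0$. It gives
\[
v_{t,1}(s_1)+6\eta\ge\E Z_{H+1}\ge\E\Big[\sum_{i<\theta}r(x_i)+F(x_\theta)\Big]=v_1^*(s_1)-\E\big[q^*(x_\theta)-F(x_\theta)\big].
\]
Since $q^*\ge F$ and $\Prob(x_\theta=x)\le p^{\pi^*}(x)$, we obtain
\begin{equation}\label{eq:half1}
v_1^*(s_1)-v_{t,1}(s_1)\le6\eta+\sum_{x\text{ paused}}p^{\pi^*}(x)\big(q^*(x)-F(x)\big).
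\end{equation}

Second, follow the greedy policy and let $\theta$ be the first step with a triple that is not open, or $H+1$ if there is none. Now $v_{t,h}(s_h)=q_t(x_h)$. By \eqref{eq:drift} and the definition of the surplus, Lemma \ref{lem:variance} applies to $1-Z_h$, with $\kappa=\eta$ and with $\gamma_h=\gamma_t(x_h)$ for $h<\theta$ and zero otherwise. It gives
\[
v_{t,1}(s_1)\le\eta+\E\Big[\sum_{i<\theta}r(x_i)+q_t(x_\theta)+\sum_{i<\theta}\gamma_t(x_i)\Big].
\]
The policy $\pi^t$ agrees with this trajectory up to and including $x_\theta$. If $x_\theta$ is paused, the expected normalised return of $\pi^t$ from step $\theta$ onwards is $q^{\pi^F}(x_\theta)\ge F(x_\theta)=q_t(x_\theta)$. If $x_\theta$ is new, that return is non-negative and $q_t(x_\theta)\le1=\gamma_t(x_\theta)$. The stopped trajectory has the law of the simulated one, so
\[
v_{t,1}(s_1)-v_1^{\pi^t}(s_1)\le\eta+\E[B_t\mid\mathcal G_{t-1}].
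\]
Adding this to \eqref{eq:half1} completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:bonus}: Controlling the Bonuses}\label{app:bonus}
When $x=(s,a,h)$ is open in round $t$, we write $m$ for its size, $f=v_{t,h+1}$ and $\sigma^2=\V_x(f)$.

\paragraph{Counting schedules.}
A counter increases at most once per round, so $m\le K$ and each triple takes at most $\iota$ sizes. Since $\hat P_xf\ge0$ and $Y_x(f)\le1$, the test \eqref{eq:test} passes whenever $\beta(x)\ge L+K$. As $2^\iota L\ge L+K$, each coefficient doubles at most $\iota$ times. Call a non-decreasing list of at most $\iota$ rounds a \emph{schedule}. There are at most $(K+1)^\iota\le e^{\iota^2}$ schedules.

\paragraph{The holdout sample is accurate at every triple.}
Fix $x$ and a schedule $b$. Let the \emph{$b$-planner} be the ideal planner, except that it skips the test at $x$ and doubles $\beta(x)$ according to $b$. It never reads piles 2 and 3 of $x$. The status and size of $x$ and the function $f$ in any of its rounds are therefore independent of these two piles. Condition on all the other piles, and fix a round in which $x$ is open for the $b$-planner.

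The statistic $Y_x(f)$ is an average of $m$ independent copies of
\[
U=f(z)-2\eta\big(f(z)-f(z')\big)^2\in[-1/6,1],
\]
where $z$ and $z'$ are independent with law $P_x$. We have $\E U=P_xf-4\eta\sigma^2$. Since $\E(f(z)-f(z'))^4\le2\sigma^2$, we also have $\Var(U)\le(1+2\sqrt2\eta)^2\sigma^2\le2\sigma^2$. By \eqref{eq:mgf} and Markov's inequality, except with probability $2e^{-L}$,
\begin{equation}\label{eq:holdout}
P_xf-6\eta\sigma^2-\frac L{\eta m}\ \le\ Y_x(f)\ \le\ P_xf-2\eta\sigma^2+\frac L{\eta m}.
\end{equation}
A union bound over triples, schedules and rounds has total failure probability at most $2XKe^{\iota^2-L}\le Xe^{-\iota}$.

Now take $b$ to be the schedule on which the ideal planner actually doubles $\beta(x)$. By induction over rounds and steps, the ideal planner and this $b$-planner compute the same quantities. Hence \eqref{eq:holdout} holds for the ideal planner at every open triple in every round.

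\paragraph{Pile 1 is accurate on average over triples.}
Let $G_x$ be the smallest non-negative number such that
\begin{equation}\label{eq:train}
|\hat P_xf-P_xf|\le\eta\sigma^2+\frac{G_x}{\eta m}\qquad\text{in every round in which $x$ is open.}
\end{equation}
We show that $\sum_xG_x\le XL$ with probability at least $1-e^{-\iota}$, by adapting the profile argument of \citet{Settling}.

A \emph{profile} $\omega$ lists, for every triple, the rounds in which its counter reaches each size and the rounds in which its coefficient doubles. There are at most $e^{2X\iota^2}$ profiles. A profile determines all statuses, sizes and coefficients in all rounds. For a fixed $\omega$, use these in \eqref{eq:q}, with no tests and no simulation, to define values $v^\omega_{t,h}$. Define $G^\omega_x$ from these values as in \eqref{eq:train}. When $\omega$ is the realised profile, $G_x^\omega=G_x$.

The functions $v^\omega_{t,h+1}$, and the variables $G^\omega_x$ at steps after $h$, depend only on pile 1 of the triples at steps after $h$. Given those piles, the variables $G_x^\omega$ at step $h$ are independent. Each satisfies
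\[
e^{G_x^\omega}\le1+\sum_{t:\,x\text{ open}}\exp\big(\eta m|\hat P_xf-P_xf|-\eta^2m\sigma^2\big),
\]
where $m$, $f$ and $\sigma^2$ are those of round $t$ under $\omega$. By \eqref{eq:mgf}, the conditional mean of the right-hand side is at most $1+2K\le e^\iota$. Integrating out steps $1,\dots,H$ in turn gives $\E\exp(\sum_xG^\omega_x)\le e^{X\iota}$. Markov's inequality and a union bound over profiles yield
\[
\Prob\Big(\sum_xG_x>XL\Big)\le\exp\big(2X\iota^2+X\iota-4X\iota^2\big)\le e^{-\iota}.
\]

\paragraph{Combining the two events.}
Both events hold together with probability at least $1-2Xe^{-\iota}$. Once the test has passed, the left-hand inequality of \eqref{eq:holdout} gives
\[
\hat P_xf+\frac{\beta(x)}{\eta m}\ge P_xf-6\eta\sigma^2.
\]
Since also $c_h\ge r(x)+P_xf$, inequality \eqref{eq:opt} holds. So every round is optimistic.

Whenever the test fails, \eqref{eq:train} and the right-hand inequality of \eqref{eq:holdout} give
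\[
P_xf-\eta\sigma^2+\frac{\beta(x)-G_x}{\eta m}<P_xf-2\eta\sigma^2+\frac{2L}{\eta m},
\]
and so $\beta(x)<G_x+2L$. It follows that $\beta(x)\le2G_x+4L$ at all times. Using \eqref{eq:train} again, an open triple has surplus
\[
\gamma_t(x)\le\frac{\beta(x)+G_x}{\eta m}\le\frac{3G_x+4L}{\eta m}.
\]
The counter of $x$ increases at most $\lambda$ times while $x$ is new, and at most $m$ times while it has size $m$. There are at most $\iota$ sizes, so
\[
\sum_{t=1}^NB_t\le X\lambda+\frac\iota\eta\sum_x(3G_x+4L)\le4X\iota+\frac{28X\iota^3}\eta,
\]
which is the stated bound.\qed

\subsection{Proof of Lemma \ref{lem:warm}: The Warm Start}\label{app:warm}
For a triple $x$ in block $I_b$, let $\nu(x)$ be the probability, given the earlier epochs, that an episode of epoch $b$ visits $x$. We use two events.
\begin{itemize}
\item Every known triple has $\|\bar P_x-P_x\|_1\le\varepsilon$. To see this, draw the first $m_0$ next states at $x$ in the kept episodes of epoch $b$ in advance. Hoeffding's inequality and a union bound over subsets of $\mathcal S$ bound the failure probability at $x$ by $2^Se^{-m_0\varepsilon^2/2}\le e^{-\iota}$.
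\item Every triple that is unknown at the end has $\nu(x)<32m_0/D$. Indeed, if $\nu(x)D/8\ge4m_0$, then \eqref{eq:mult} gives at least $2m_0-\iota\ge m_0$ kept visits, except with probability $e^{-\iota}$.
\end{itemize}
Both hold with probability at least $1-2Xe^{-\iota}$, and we assume them from now on.

\paragraph{The optimal policy rarely meets an unknown triple.}
Fix a block $I_b$ with first step $h_b$. Let $\rho^\pi(s)$ be the probability that a Markov policy $\pi$ is in $s$ at step $h_b$ and has met only known triples before. Let $\bar\rho^\pi(s)$ be the same quantity under $\bar P$. Both come from products of at most $H$ sub-stochastic matrices, whose corresponding rows differ by at most $\varepsilon$ in $\ell_1$ norm. Hence $|\rho^\pi(s)-\bar\rho^\pi(s)|\le H\varepsilon$, and the choice of $\pi_{b,s}$ gives
\[
\rho^{\pi^*}(s)\le\rho^{\pi_{b,s}}(s)+2H\varepsilon.
\]

Let $\mathcal U_b$ be the set of unknown triples in $I_b$. Starting from $s$ at step $h_b$, let $u(s)$ be the probability that $\pi^*$ meets $\mathcal U_b$, and let $p_{\mathrm{unif}}(x\mid s)$ be the probability that uniformly random actions visit $x$. Any path of $\pi^*$ within the block is at most $A^\ell$ times as likely under $\pi^*$ as under uniformly random actions. So $u(s)\le A^\ell\sum_{x\in\mathcal U_b}p_{\mathrm{unif}}(x\mid s)$. The design of epoch $b$ also gives $\sum_s\rho^{\pi_{b,s}}(s)\,p_{\mathrm{unif}}(x\mid s)\le S\nu(x)$. The probability that the first unknown triple met by $\pi^*$ lies in $I_b$ is therefore
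\[
\sum_s\rho^{\pi^*}(s)u(s)\le2SH\varepsilon+\sum_s\rho^{\pi_{b,s}}(s)u(s)\le2SH\varepsilon+SA^\ell\sum_{x\in\mathcal U_b}\nu(x).
\]
Sum over the blocks, of which there are at most $H$, and use $A^\ell\le D/W$. The probability that $\pi^*$ meets any unknown triple is at most
\begin{equation}\label{eq:unknown}
2SH^2\varepsilon+\frac{32SXm_0}{W}=\frac3{\iota^2}.
\end{equation}

\paragraph{The fallback is valid and accurate.}
We show $0\le F\le q^{\pi^F}$ by backward induction. If this holds at step $h+1$, then $0\le F_{h+1}\le v^{\pi^F}_{h+1}\le1$, because $\pi^F$ is greedy for $F$. A known triple at step $h$ then satisfies
\[
r(x)+\bar P_xF_{h+1}-\varepsilon\le r(x)+P_xF_{h+1}\le q^{\pi^F}(x),
\]
and an unknown one has $F(x)=0$. So $(F,\pi^F)$ is a fallback.

In the other direction, $q^*(x)-F(x)\le2\varepsilon+P_x(v^*_{h+1}-F_{h+1})$ at known triples, and $q^*(x)-F(x)\le1$ at unknown ones. Moreover, $v^*_{h+1}(s)-F_{h+1}(s)$ is at most the value of $q^*-F$ at the triple that $\pi^*$ selects in state $s$ at step $h+1$. Backward induction gives
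\[
q^*(x)-F(x)\le2(H-h+1)\varepsilon+\Prob(\text{$\pi^*$, started at $x$, meets an unknown triple}),
\]
where $x$ itself counts as met. Average this over the triple visited by $\pi^*$ at step $h$, apply \eqref{eq:unknown}, and sum over $h$. We obtain $\Gamma_F\le H(2H\varepsilon+3/\iota^2)\le5H/\iota^2$.\qed

\subsection{Proof of Theorem \ref{thm:lower}: The Lower Bound}\label{app:lower}
Let $H_0=\lfloor H/2\rfloor$, and draw a word $y$ uniformly from $\mathcal A^{H_0}$. The MDP uses $s_1$ and an absorbing state with no reward; any other states are unreachable. At a step $h\le H_0$, action $y_h$ keeps the agent in $s_1$ and every other action leads to the absorbing state. These steps give no reward. At a step $h>H_0$, an agent in $s_1$ stays there and receives reward one. The reward function does not depend on $y$, and the optimal value is $H-H_0\ge H/2$.

Condition on all of the learner's randomness, including any used within episodes. The policy of an episode then determines a \emph{guess} in $\mathcal A^{H_0}$, namely the actions it would take for as long as it stayed in $s_1$. The episode earns nothing unless the guess is $y$. Its trajectory is determined by the policy and by the length of the common prefix of the guess and $y$.

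Divide the episodes into consecutive groups of $\tau$. Put $M_0=0$. For $j\ge1$, let $M_j$ be one more than the longest such prefix length in the first $j$ groups, capped at $H_0$. No trajectory can be used within its own group. By induction on $j$, the variable $M_j$ is a stopping time for revealing $y_1,y_2,\dots$ in order, and the letters revealed by then determine all trajectories of the first $j$ groups and all guesses of group $j+1$. Given these letters, the remaining ones are independent and uniform.

The event $M_{j+1}-M_j>i$ requires one of the at most $\tau$ guesses in group $j+1$ to match the next $i$ unrevealed letters. Therefore
\[
\E[M_{j+1}-M_j]\le\sum_{i\ge0}\min\{1,\tau A^{-i}\}\le3+\log_A\tau.
\]
Let $J=\lfloor H_0/(6+2\log_A\tau)\rfloor$. A correct guess in the first $J$ groups forces $M_J=H_0$, which has probability at most $1/2$ by Markov's inequality. Also, each guess in the first group is correct with probability $A^{-H_0}\le1/2$. So each of the first $\min\{K,\tau\max\{1,J\}\}$ episodes has expected regret at least $H/4$. Since $H_0\ge H/3$ and $\max\{1,\lfloor u\rfloor\}\ge(1+u)/3$ for $u\ge0$, we have
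\[
\max\{1,J\}\gtrsim1+\frac{H}{1+\log_A\tau}.
\]
The first claim thus holds on average over $y$, and hence for some $y$.

Now assume \eqref{eq:shape}. An algorithm for delayed feedback can be run under immediate feedback by withholding trajectories from it. For $K\ge X$, the result of \citet{Domingues} therefore gives an MDP with $\E[\Reg]\gtrsim\sqrt{H^3SAK}$. For $K<X$, run $\lceil X/K\rceil$ independent copies of the algorithm one after another. This lasts $K'\in[X,2X]$ episodes and has expected regret $(K'/K)\E[\Reg]$. On some MDP, this is at least a constant times $H\sqrt{XK'}\gtrsim HK'$, and so $\E[\Reg]\gtrsim HK$. In both cases the worst-case expected regret is at least a constant times $\min\{HK,\sqrt{H^3SAK}\}$. Taking the larger of this bound and the first claim proves the second.\qed

\end{document}
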